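# Federated Probing Newton: The Exact Synchronization Cost of Linear Speedup under Third-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Federated Probing Newton (FedProbe), a stochastic first-order method for strongly convex objectives with Lipschitz Hessian. With $M$ workers making $T$ queries each, FedAc (Yuan and Ma, 2020) attains linear speedup in $\tilde O(\max\{(M/T)^{1/6},1\})$ rounds, and accelerated minibatching attains it in $O(\log M)$ rounds. FedProbe needs $O(1+\log M/\log T)$ rounds, and we prove a matching lower bound for all randomized algorithms. At bounded condition number, we determine the optimal number of rounds up to constants for every value of the Hessian's Lipschitz constant. This reveals a wide regime in which the answer is $\Theta(\log M/\log\log M)$. The proofs use finite differences with rapidly shrinking radii and a hard instance with rapidly growing blocks.

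## 1 Introduction

Parallel stochastic optimization aims to make $M$ workers as accurate as one worker running $M$ times longer. We ask how often the workers must synchronize to achieve this *linear speedup*.

Let $F$ be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Each worker draws $T$ stochastic gradients of variance at most $\sigma^2$, and there are $R$ rounds of synchronization. Suppose $\nabla^2F$ is $Q$-Lipschitz, and set

$$q:=\frac{Q\sigma}{\mu^2\sqrt T}.$$

A single worker locates the optimum to within about $\sigma/(\mu\sqrt T)$. The number $q$ bounds the change of the Hessian over this distance, relative to $\mu$.

Apart from an initialization term, Yuan and Ma (2020) bound the error of FedAc by $\frac{\sigma^2}{\mu T}\tilde O(\frac1M+\min\{\frac{\kappa}{R^2},\frac{\kappa^2}{R^3}\})$. With third-order smoothness, bounded fourth moments and $R\ge\sqrt\kappa$, they obtain $\frac{\sigma^2}{\mu T}\tilde O(\frac1M+\frac{q^2}{R^6})$.

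We show that for $q\le c/\log M$ **the optimal overhead is $q^{\Theta(R)}$** in place of $q^2/R^6$. The upper bound needs only second moments, does not depend on $\kappa$, and has no logarithmic factors. Table 1 gives the resulting round counts.

**Table 1. Rounds for linear speedup with a Lipschitz Hessian.** Only the dependence on $M$ and $T$ is shown.

| Algorithm | Rounds | Reference |
|---|---|---|
| FedAvg | $\tilde O(\max\{(M/T)^{1/2},1\})$ | Yuan and Ma (2020) |
| FedAc | $\tilde O(\max\{(M/T)^{1/6},1\})$ | Yuan and Ma (2020) |
| Warm-started accelerated minibatch SGD | $O(\log M)$ | standard; Proposition 3.2 |
| FedProbe | $O(1+\log M/\log T)$ | **Corollary 3.4** |
| Every algorithm | $\Omega(1+\log M/\log T)$ | **Corollary 3.4** |

We also show that **third-order smoothness saves rounds even when $q$ is very large**. One round can then do the work of about $\log(\log M/\log q)$ accelerated steps, and no algorithm does better (Table 2).

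**Table 2. Optimal number of rounds for linear speedup** (Corollary 3.4). The constants in the first and last rows are universal.

| Regime | Condition number | Rounds |
|---|---|---|
| $q\le c/\log M$ | any $\kappa\ge7$ | $\Theta\big(1+\frac{\log M}{\log(1/q)}\big)$ |
| $c/\log M<q<C(\kappa^6+\log^2M)$ | bounded $\kappa\ge7$ | $\Theta\big(\frac{\log M}{\log\log M}\big)$ |
| $q\ge C(\kappa^6+\log^2M)$ | any $\kappa\ge7$ | $\Theta\big(\frac{\sqrt\kappa\,\log M}{\log(2+\log M/\log q)}\big)$ |

### 1.1 Related work

The closest work after FedAc is that of Woodworth et al. (2021). They find the minimax rate for smooth convex objectives up to a factor $\log^2M$. Their strongly convex lower bound decays like $\exp(-R\log M/\sqrt\kappa)$, so it does not force the number of rounds to grow with $M$. Their lower bound for Lipschitz Hessians concerns general convex objectives and zero-respecting algorithms, and it also loses powers of $\log M$. In our problem the round count is itself at most logarithmic in $M$, so such factors decide the answer.

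One round suffices for quadratics (Woodworth et al., 2020). Glasgow et al. (2022) give sharp bounds for FedAvg itself. Zhu et al. (2026) obtain high-probability guarantees with $O(\log MT)$ rounds, and Novoselov et al. (2026) study minimax rates under interpolation.

Distributed Newton methods usually rely on a stronger oracle. Bullins et al. (2021) solve Newton systems locally and average the solutions, using stochastic Hessian-vector products. Shamir et al. (2014), Jordan et al. (2019) and Chen et al. (2022) reuse stored samples. Under regularity assumptions on the sample losses, their contraction per round improves with the local sample size. Chen et al. also approximate Newton steps by gradient differences. We adopt the Newton structure and finite differences from this literature. In our model each sample is queried once, and the noise may depend arbitrarily on the query point.

The accelerated step is Nesterov's (2018), in the stochastic form of Ghadimi and Lan (2012) that also underlies FedAc. Our lower bounds build on Nesterov's chain, the rarely informative oracles of Arjevani et al. (2023) and Woodworth et al. (2021), Maurey's $\ell_1$ sampling, and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020). The new ingredients are the schedule of probe radii and the chain of growing blocks.

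## 2 Preliminaries

### 2.1 Assumptions

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, and its minimizer satisfies $\|w_0-w^*\|\le D_0$. Each query at $w$ returns, using fresh randomness, an unbiased estimate of $\nabla F(w)$ with variance at most $\sigma^2$.

**Assumption 2.** Assumption 1 holds, and $\nabla^2F$ is $Q$-Lipschitz in operator norm.

As in Woodworth et al. (2021), the estimate need not be the gradient of a sample loss. The dimension is unrestricted, and the parameters are positive and known.

An *$R$-round algorithm* divides each worker's $T$ queries into $R$ rounds of predetermined lengths. A query may depend on shared randomness, on the worker's own earlier answers, and on all answers from earlier rounds. The output may depend on all answers.

Our algorithms use at most $T/2$ queries per worker. They can therefore also run in $2R$ rounds of equal length $K=T/(2R)$, because lengths $K_t$ with sum at most $T/2$ satisfy $\sum_t\lceil K_t/K\rceil\le2R$.

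Let $\varepsilon:=\sigma^2/(\mu MT)$. Throughout, we assume

$$M\ge3,\qquad D_0\ge\frac{\sigma}{\mu\sqrt T},\qquad T\ge1024\sqrt\kappa\,\log\frac{LD_0^2}{\varepsilon}.\tag{1}$$

The second condition can be met by enlarging $D_0$. Up to a constant, the third is the standard iteration count for noiseless accelerated descent to reach error $\varepsilon$.

### 2.2 Notations

The letters $c,C$ denote positive universal constants that may change between occurrences. Write $\Delta(w)=F(w)-F(w^*)$ and $\|x\|_H^2=x^\top Hx$, and let $\|\cdot\|_*$ be the norm for $H=\nabla^2F(w^*)$. Define

$$\ell:=\log\big((2+q)\log M\big),\qquad k_*:=\log\Big(2+\frac{\log M}{\ell}\Big).$$

Algorithms and proofs use *normalized units*: we replace $F$ by $x\mapsto F(w_0+sx)/(\mu s^2)$ with $s=\sigma/(\mu\sqrt T)$. Then

$$\mu=1,\quad L=\kappa,\quad\sigma^2=T,\quad Q=q,\quad w_0=0,\quad D_0\ge1,$$

and errors are measured in units of $\sigma^2/(\mu T)$. Put $a=\kappa^{-1/2}$ and $T_0=\lfloor T/16\rfloor\ge T/32$.

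## 3 Main results

### 3.1 Main algorithm: Federated Probing Newton (FedProbe)

An *accelerated step* from a state $(v,z)$ obtains a gradient estimate $\hat g$ at $u$ and moves to $(v^+,z^+)$, where

$$u=\frac{v+az}{1+a},\qquad v^+=u-a^2\hat g,\qquad z^+=(1-a)z+au-a\hat g.\tag{2}$$

A *run of length $n$* by a group of workers consists of $n$ such steps on $F$. At step $t=0,\dots,n-1$, the estimate averages $\lceil\frac a2(1-\frac a2)^{n-1-t}T_0\rceil$ queries from each member.

FedProbe has hyperparameters $\theta,J,k$ and $B_0,\dots,B_{k-1}$. They determine

$$M_1=\Big\lceil\Big(\frac{400q}\theta\Big)^2\Big\rceil,\quad G=\Big\lfloor\frac M{M_1}\Big\rfloor-1,\quad V=\frac{257}{M_1},\quad r=8\sqrt V,$$

$$n=\Big\lceil4\sqrt\kappa\log\frac1\theta\Big\rceil,\quad m=\Big\lfloor\frac{T_0}{2Jn}\Big\rfloor,\quad h_i=\frac{2\theta}{q\sqrt{B_i}}.$$

**Algorithm 1: FedProbe.**

1. Form $G+1$ disjoint groups of $M_1$ workers. In each group, one worker performs a run of length $T_0$ from $(0,0)$. The whole group continues with a run of length $\lceil\sqrt\kappa\log M_1\rceil$. Call the final $v$-iterates $w^0,\dots,w^G$.
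2. Let $x_0$ be the average of the $\lceil G/2\rceil$ points among $w^1,\dots,w^G$ that are closest to the mean of these $G$ points.
3. For $j=1,\dots,J$:
   - Let $g_j$ average $\lceil2^{j-J-1}T_0\rceil$ queries at $x_{j-1}$ from every worker.
   - Set $\tilde x_j=x_{j-1}-\mathrm{Solve}(x_{j-1},g_j)$.
   - Set $x_j=\tilde x_j$ if $\|\tilde x_j-x_0\|\le2r$, and $x_j=x_0$ otherwise.
4. Query each point $w^0+\frac{i}{MT_0}(x_J-w^0)$, $1\le i\le MT_0$, once. Output $\hat w=x_J$ if the average answer has negative inner product with $x_J-w^0$. Otherwise output $\hat w=w^0$.

**Algorithm 2: Solve$(x,g)$**, which approximates $\nabla^2F(x)^{-1}g$.

1. Every worker starts at $(0,0)$ and takes $n$ steps (2). The states are averaged after every $k$ steps and at the end.
2. Suppose $i$ steps have passed since the start or the last averaging. The worker uses
$$\hat g=\frac{\|u\|}{h_i}\Big[\bar g\Big(x+h_i\frac u{\|u\|}\Big)-\bar g(x)\Big]-g,$$
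where each $\bar g$ averages $m$ fresh queries. If $u=0$, it uses $\hat g=-g$.
3. Return the final averaged $v$.

**Hyperparameter choice.** Let $\nu=1280\,q^2\theta^{-2}\log M$ and $\Lambda=6(1+2\nu)$. We use two choices.

- **FedProbe-I:** $\theta=\max\{q^{1/8},1/M\}$, $B_i=6$, and $k=n$.
- **FedProbe-II:** $\theta=2^{-9}/\log M$, $B_i=\Lambda^{2^i}/(1+2\nu)$, and $k$ is the largest integer with $\Lambda^{2^k}\le\theta^2M$.

The number $J$ is set from $R$ in Appendix A.1. In degenerate cases, also specified there, FedProbe runs the baseline of Proposition 3.2 instead.

### 3.2 Theorem on the convergence of FedProbe

**Theorem 3.1 (Convergence of FedProbe).** Let Assumption 2 and (1) hold.

(a) If $q\le c/\log M$ and $R\ge4$, FedProbe-I yields
$$\mathbb E\Delta(\hat w)\le\frac{C\sigma^2}{\mu T}\Big(\frac1M+q^{R/48}\Big).$$

(b) For every $q$, if $R\ge C\sqrt\kappa\,\ell$, FedProbe-II yields
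$$\mathbb E\Delta(\hat w)\le\frac{C\sigma^2}{\mu T}\Big(\frac1M+\exp\Big(-\frac{c\,k_*R}{\sqrt\kappa}\Big)\Big).$$

For comparison, standard multistage acceleration (Ghadimi and Lan, 2013) gives the following bound, which we do not claim as new.

**Proposition 3.2 (Minibatch baseline).** Under Assumption 1 and (1), a single-worker run followed by a run of all workers yields
$$\mathbb E\Delta(\hat w)\le\frac{C\sigma^2}{\mu T}\Big(\frac1M+e^{-R/\sqrt\kappa}\Big).$$

**Remark.** The exponent in (a) exceeds that of the baseline by a factor of order $\sqrt\kappa\log(1/q)$. The factor in (b) is of order $k_*$, which is $\Theta(\log\log M)$ even for $q$ as large as $\exp(\log^{0.9}M)$.

### 3.3 Matching lower bounds

**Theorem 3.3 (Lower bounds).** Let $\kappa\ge7$, assume (1), and put $N=6\log M$. For every $R$-round algorithm there is an instance satisfying Assumption 2 on which $\mathbb E\Delta(\hat w)$ is at least $\sigma^2/(\mu T)$ times

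(a) $(\min\{q,1\}/N)^{CR}$, for every $q$;

(b) $c\,q^{-2}\exp(-Ck_*R/\sqrt\kappa)$, if $q\ge C(\kappa^4+N^2)$;

(c) $c\,M^{-1/2}\exp(-CR/\sqrt\kappa)$, if $q\ge C\kappa^{7/4}M^{1/4}$.

With $N=T$ instead, (a) and (b) hold for an oracle whose noise has norm at most $\sigma$ almost surely.

Part (c) is a retuning of the construction of Woodworth et al. (2021), included to cover the largest values of $q$. Parts (a) and (b) need the new construction.

Let $R_{\rm lin}$ be the least $R$ for which some algorithm guarantees error at most $A\varepsilon$ under Assumption 2. Here $A$ is a fixed, sufficiently large universal constant.

**Corollary 3.4 (Synchronization for linear speedup).** Let $\kappa\ge7$ and $M\ge C$, and assume (1). Then $R_{\rm lin}$ is given by Table 2. Moreover,
$$R_{\rm lin}=\Theta\Big(1+\frac{\log M}{\log T}\Big),\tag{3}$$
with constants depending only on $\kappa$ and $Q\sigma/\mu^2$. Formula (3) remains true if the fourth central moment of the oracle is required to be at most $\sigma^4$.

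*Proof.* For the upper bounds, make the overhead at most $1/M$. Theorem 3.1(a) handles the first row. For every $q$, we also have $R_{\rm lin}\le C\sqrt\kappa\log M/k_*$. If $\ell\le\log M$, this follows from Theorem 3.1(b) and $\ell k_*\le C\log M$. Otherwise it follows from Proposition 3.2. In the middle row $k_*=\Theta(\log\log M)$, and in the last row $\ell=\Theta(\log q)$.

Theorem 3.3(a) gives the lower bounds in the first two rows. In the last row, use part (b) if $q\le M^{1/4}$, and part (c) if its hypothesis holds. In the remaining case, $M^{1/4}<q<C\kappa^{7/4}M^{1/4}$. Since $q$ exceeds a large multiple of $\kappa^6$ and $M$ is large, part (b) applies with the smaller parameter $M^{1/4}$ in place of $q$. It gives $\Omega(\sqrt\kappa\log M)$.

For (3), fix $Q\sigma/\mu^2$, so that $q=\Theta(T^{-1/2})$. Theorem 3.3(a) with $N=T$ gives the lower bound, with bounded noise. If $q\le c/\log M$, the first row gives the upper bound. Otherwise $T=O(\log^2M)$ and $q=O(1)$, so $k_*=\Omega(\log\log M)=\Omega(\log T)$. ∎

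## 4 Proof sketch

### 4.1 Proof sketch of Theorem 3.1

**Step 1: reducing to a linear system.** After the warm start, a Newton step of relative accuracy $\theta$ contracts the squared error by $\theta$. On a linear system, the average of the workers' iterates obeys the same recursion as each iterate, with $M$ times less variance.

**Step 2: trading variance for bias.** A probe of radius $h$ has bias of order $qh\|u\|$ and noise proportional to $\|u\|/h$. Averaging does not reduce bias, so $h$ must shrink as $\|u\|$ grows. The noise is then proportional to $\|u\|^2$.

**Step 3: choosing when to synchronize.** For small $q$, the local iterates stay bounded and one final averaging suffices. For large $q$, their second moments may be squared at each step. The average stays accurate until these moments approach $M$, which takes about $k_*$ steps. Appendix A gives the proof.

### 4.2 Proof sketch of Theorem 3.3

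We replace each coordinate of a quadratic chain by a block, and the oracle reveals at most one coordinate of the unexplored blocks per query. A Lipschitz Hessian allows the coordinates of a block of size $d$ to be clipped at scale $d^{-1/4}$. A worker that knows few of them can then produce a gradient of size only about $d^{-3/4}$ on the next block. This is small enough to hide in a block of size $d^{5/4}$.

After $O(\log\log M)$ blocks, the signal is so weak that all $M$ workers miss it. The pattern then restarts, and each repetition costs one round. Appendix B gives the proof.

## 5 Conclusions

FedProbe uses the optimal number of rounds for linear speedup, up to constants, in every regime of Table 2. When $\kappa$ is unbounded and $c/\log M<q<C(\kappa^6+\log^2M)$, our bounds do not match: $R_{\rm lin}$ lies between $c\log M/\log\log M$ and $C\sqrt\kappa\log M/k_*$. The lower bounds use high dimension, and we have not optimized constants.

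## Appendix A. Analysis of FedProbe

### A.1 Main lemmas and proof of Theorem 3.1

Let $J_{\max}=\lceil\log M/\log(1/\theta)\rceil$. Call the hyperparameters *admissible* if $1/M\le\theta\le2^{-9}$, $4M_1\le M$, $1\le J\le J_{\max}$, $k\ge1$, and one of the following holds:

- **(I)** $B_i=6$ for all $i$, and $36\nu\le\theta^2$;
- **(II)** $B_i=\Lambda^{2^i}/(1+2\nu)$ for all $i$, and $\Lambda^{2^k}\le\theta^2M$.

Admissibility gives $Jn\le10\sqrt\kappa\log M$. By (1), it follows that
$$m\ge\frac{T_0}{4Jn}\ge\frac{aT}{1280\log M}.\tag{4}$$
Lemmas A.2–A.6 assume admissibility.

**Lemma A.1 (Accelerated steps).** Let $f$ be $1$-strongly convex and $\kappa$-smooth with minimizer $y^*$, and let $\Psi=f(v)-f(y^*)+\frac12\|z-y^*\|^2$. A step (2) with an unbiased estimate of variance at most $s^2$ satisfies $\mathbb E\Psi^+\le(1-a)\Psi+a^2s^2$. A run of length $n'$ by $M'$ workers uses at most $T_0+n'$ queries per worker and satisfies
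$$\mathbb E\Psi_{n'}\le e^{-an'}\mathbb E\Psi_0+128/M'.$$

**Lemma A.2 (Warm start).** We have $\mathbb E\Delta(w^0)\le V$. There is an event $\mathcal E$, determined by $w^1,\dots,w^G$ and of probability at least $1-1/G$, on which $\|x_0-w^*\|_*\le r$.

**Lemma A.3 (Accuracy of Solve).** Fix $x$ and $g$, and let $H=\nabla^2F(x)$. Then
$$\mathbb E\|\mathrm{Solve}(x,g)-H^{-1}g\|_H^2\le16\theta^2\|H^{-1}g\|_H^2.$$

**Lemma A.4 (Newton step).** Suppose $q\|x-w^*\|\le\theta$, and $g$ is unbiased for $\nabla F(x)$ with variance at most $s^2$. Then $\tilde x=x-\mathrm{Solve}(x,g)$ satisfies
$$\mathbb E\|\tilde x-w^*\|_*^2\le\theta\|x-w^*\|_*^2+8s^2.$$

**Lemma A.5 (Final comparison).** Given $x_J$ and $w^0$,
$$\mathbb E\Delta(\hat w)\le2\min\{\Delta(x_J),\Delta(w^0)\}+4096/M.$$

These lemmas are proved in Sections A.2–A.4. Together they give the following.

**Lemma A.6 (Convergence for general $\theta$).** FedProbe uses at most $T/2$ queries per worker and at most $2+\lceil\sqrt\kappa\log M_1\rceil+J(1+\lceil n/k\rceil)$ rounds. It satisfies $\mathbb E\Delta(\hat w)\le C(\theta^J+1/M)$.

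*Proof.* The round count follows from the description. Each of the two runs costs at most $2T_0$ queries, and so do all the $g_j$ together. All calls to Solve cost $2mJn\le T_0$, and step 4 costs $T_0$. The total is at most $8T_0\le T/2$.

On $\mathcal E$, every $x_j$ lies within $3r$ of $w^*$, and $3qr\le\theta$ by the choice of $M_1$. If step 3 resets to $x_0$, then
$$\|\tilde x_j-w^*\|_*\ge\|\tilde x_j-w^*\|\ge r\ge\|x_0-w^*\|_*.$$
So $\|x_j-w^*\|_*\le\|\tilde x_j-w^*\|_*$ in either case.

The variance of $g_j$ is at most $64\cdot2^{J-j}/M$. Iterating Lemma A.4 gives
$$\mathbb E\big[\|x_J-w^*\|_*^2\mathbf 1_{\mathcal E}\big]\le\theta^Jr^2+\frac{512}M\sum_{i\ge0}(2\theta)^i\le\theta^Jr^2+\frac{1024}M.$$
On $\mathcal E$, Taylor's theorem gives $\Delta(x_J)\le\|x_J-w^*\|_*^2$. Since $w^0$ is independent of $\mathcal E$ and $G\ge M/(2M_1)$,
$$\mathbb E[\Delta(w^0)\mathbf 1_{\mathcal E^c}]\le V/G\le514/M.$$
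Lemma A.5 and $r^2\le C$ finish the proof. ∎

*Proof of Proposition 3.2.* Initially $\Psi_0\le\kappa D_0^2$. By (1) and Lemma A.1, a single-worker run of length $T_0$ ends with $\mathbb E\Psi\le129$. It takes one round. Continue with all workers for $\min\{R-1,\lceil\sqrt\kappa\log M\rceil\}$ steps and apply Lemma A.1 again. ∎

*Proof of Theorem 3.1.* (a) If $M<512$, use the baseline, whose error is then at most $C/M$. Otherwise, for small enough $c$, we have $\theta\le2^{-9}$, $M_1=1$ and
$$36\cdot1280\,q^2\log M\le q\le\theta^4.$$
Thus (I) holds. Take $J=\min\{\lfloor R/2\rfloor-1,J_{\max}\}$. The algorithm uses $2+2J\le R$ rounds. Since $\lfloor R/2\rfloor-1\ge R/6$, we get $\theta^J\le1/M+q^{R/48}$. Apply Lemma A.6.

(b) There is a universal $C_0$ such that $\Lambda$, $4M_1$ and $\theta^{-2}$ are all at most $e^{C_0\ell}$. If $\log M<4C_0\ell$, then $k_*\le C$ and the baseline gives the claim.

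Otherwise these three quantities are at most $M^{1/4}$. Hence $k\ge1$ and $2^{k+1}\ge\log M/(2C_0\ell)$, which together imply $k\ge ck_*$. Also $k\le\log_2\log M\le n$, so $1+\lceil n/k\rceil\le3n/k$.

Take $J=\min\{\lfloor Rk/(6n)\rfloor,J_{\max}\}$. For $R\ge C\sqrt\kappa\,\ell$, we have $J\ge1$ and $2+\lceil\sqrt\kappa\log M_1\rceil\le R/2$. So the hyperparameters are admissible and at most $R$ rounds are used. Since $n\le5\sqrt\kappa\log(1/\theta)$,
$$\theta^J\le1/M+\exp\big(-Rk/(60\sqrt\kappa)\big).$$
Apply Lemma A.6. ∎

### A.2 Warm start: Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* Assume $y^*=0$ and $f(0)=0$, and put $p=\nabla f(u)$. Smoothness, convexity of $\|\cdot\|^2$, and strong convexity give, respectively,

$$\begin{aligned}
\mathbb Ef(v^+)&\le f(u)-\tfrac{a^2}2\|p\|^2+\tfrac{a^2}2s^2,\\
\tfrac12\mathbb E\|z^+\|^2&\le\tfrac{1-a}2\|z\|^2+\tfrac a2\|u\|^2-a\langle p,(1-a)z+au\rangle+\tfrac{a^2}2(\|p\|^2+s^2),\\
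f(u)&\le(1-a)f(v)+\langle p,(1-a)(u-v)+au\rangle-\tfrac a2\|u\|^2.
\end{aligned}$$

Add these inequalities. The inner products cancel because $u-v=a(z-u)$, which proves the first claim.

In a run, the batch sizes sum to at most $T_0+n'$. Since $1-a\le(1-a/2)^2$, the accumulated noise is at most
$$\frac{2aT}{M'T_0}\sum_{i\ge0}(1-a/2)^i\le\frac{128}{M'}.\qquad∎$$

*Proof of Lemma A.2.* The first run ends with $\mathbb E\Psi\le129$, and the second with $\mathbb E\Psi\le V$. So the independent points $w^l$ satisfy $\mathbb E\Delta(w^l)\le V$. Let
$$\mathcal E=\Big\{\frac1G\sum_{l=1}^G\sqrt{\Delta(w^l)}\le2\sqrt V\Big\}.$$
Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le1/G$.

On $\mathcal E$, the average distance $\delta$ from $w^1,\dots,w^G$ to $w^*$ is at most $2\sqrt{2V}$. Their mean is within $\delta$ of $w^*$, so their average distance to the mean is at most $2\delta$. Each selected point is therefore within $4\delta$ of the mean, and within $5\delta\le3r$ of $w^*$.

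Since $3qr\le1$, each selected point $w$ satisfies
$$\Delta(w)\ge\tfrac12\|w-w^*\|_*^2-\tfrac q6\|w-w^*\|^3\ge\tfrac14\|w-w^*\|_*^2.$$
Hence $\|x_0-w^*\|_*\le\frac2G\sum_l2\sqrt{\Delta(w^l)}\le r$. ∎

### A.3 Shrinking probes: Proof of Lemma A.3

Let $y^*=H^{-1}g$ and $Y=\|y^*\|_H$. If $Y=0$, all iterates vanish, so assume $Y>0$. For a state $(v,z)$, put
$$e=(v-y^*,z-y^*),\qquad|e|^2=\|v-y^*\|_H^2+\|z-y^*\|^2.$$
Initially $|e|^2\le2Y^2$. Since $u$ is a convex combination of $v$ and $z$,
$$\|u\|^2\le2Y^2+2|e|^2.\tag{5}$$

**One step.** Write $\hat g=Hu-g+\beta+\zeta$, where $\beta$ is the conditional bias and $\zeta$ has conditional mean zero. Then
$$e^+=\mathcal Ae-\mathcal B(\beta+\zeta),\qquad\mathcal Bp:=(a^2p,ap),$$
for a linear map $\mathcal A$ common to all workers. Lemma A.1, applied without noise to $f(y)=\frac12y^\top Hy-\langle g,y\rangle$, gives $|\mathcal Ae|^2\le(1-a)|e|^2$. Also $|\mathcal Bp|^2\le2a^2\|p\|^2$. Young's inequality with weights $1+a/2$ and $1+2/a$ yields
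$$\mathbb E|e^+|^2\le(1-a/2)\mathbb E|e|^2+6a\,\mathbb E\|\beta\|^2+2a^2\,\mathbb E\|\zeta\|^2.\tag{6}$$
By linearity, (6) also holds for the averages $\bar e,\bar\beta,\bar\zeta$ over workers. Synchronization leaves $\bar e$ unchanged.

Consider a step with index $i$ at which every worker has $\mathbb E\|u\|^2\le B_iY^2$. Assumption 2 gives $\|\beta\|\le qh_i\|u\|/2$, so $\mathbb E\|\beta\|^2\le\theta^2Y^2$. By (4),
$$\mathbb E\|\zeta\|^2\le\frac{2T}{mh_i^2}B_iY^2\le\frac{\nu B_i^2}{2a}Y^2.$$
Jensen's inequality gives the same bias bound for $\bar\beta$. Conditional independence across workers divides the noise bound by $M$ for $\bar\zeta$.

Let $X$ be the maximum over workers of $\mathbb E|e|^2/Y^2$, and let $\bar X=\mathbb E|\bar e|^2/Y^2$. Both (I) and (II) imply $\nu B_i^2\le\theta^2M$ for $i<k$. Therefore, before any averaging,
$$X^+\le(1-a/2)X+a(6\theta^2+\nu B_i^2),\qquad\bar X^+\le(1-a/2)\bar X+7a\theta^2.\tag{7}$$

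**Induction.** We claim that $\bar X\le2$ and $2+2X\le B_i$ before every step with index $i$. By (5), this justifies using (7) at that step.

The second inequality in (7) preserves $\bar X\le2$. At $i=0$ all workers agree, so $2+2X\le6=B_0$. Under (I), the first inequality preserves $X\le2$. Under (II), it gives
$$2+2X^+\le B_i+12\theta^2+2\nu B_i^2\le(1+2\nu)B_i^2=B_{i+1}.$$
This proves the claim. Iterating (7) gives $\bar X_n\le2e^{-an/2}+14\theta^2\le16\theta^2$. ∎

### A.4 Outer steps: Proofs of Lemmas A.4 and A.5

*Proof of Lemma A.4.* Put $H=\nabla^2F(x)$ and $D=\|x-w^*\|_*$. Both $H$ and $\nabla^2F(w^*)$ dominate $I$, and they differ by at most $\theta$. So $\|\cdot\|_H^2$ and $\|\cdot\|_*^2$ agree within a factor of $2$.

Taylor's theorem gives $\|\nabla F(x)-H(x-w^*)\|\le\theta D/2$. Hence $H^{-1}g=x-w^*+p$, where
$$\mathbb E\|p\|_H^2\le S:=\theta^2D^2/4+s^2.$$
In particular $\mathbb E\|H^{-1}g\|_H^2\le4D^2+2S$. Since $\tilde x-w^*=-p-(\mathrm{Solve}(x,g)-H^{-1}g)$, Lemma A.3 gives
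$$\mathbb E\|\tilde x-w^*\|_*^2\le4\big[S+16\theta^2(4D^2+2S)\big]\le258\theta^2D^2+8s^2.$$
Finally, $258\theta\le1$. ∎

*Proof of Lemma A.5.* Let $\Delta_+$ and $\Delta_-$ be the larger and smaller of the two errors. Put $p=x_J-w^0$ and $\varphi(t)=F(w^0+tp)$. Then $\|p\|^2\le8\Delta_+$, and both endpoint gradients have norm at most $\sqrt{2\kappa\Delta_+}$.

The mean of the statistic in step 4 is a Riemann sum of the increasing function $\varphi'$. By (1), it differs from $\varphi(1)-\varphi(0)$ by at most
$$\frac{\varphi'(1)-\varphi'(0)}{MT_0}\le\frac{8\sqrt\kappa\,\Delta_+}{MT_0}\le\frac{\Delta_+}4.$$
The variance of the statistic is at most $T\|p\|^2/(MT_0)\le256\Delta_+/M$.

If $\Delta_+\le2\Delta_-$, the claim is immediate. Otherwise, choosing the worse point requires a deviation of at least $\Delta_+/4$. This has probability at most $4096/(M\Delta_+)$ and costs $\Delta_+$. ∎

## Appendix B. Analysis of the lower bounds

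### B.1 Construction, main lemmas and proof of Theorem 3.3

Fix a smooth odd function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-2,2]$. Then $|\chi(t)|\le\min\{|t|,2\}$.

A *chain* has parameters $\lambda\ge1$ and $b,r>0$, and $n$ blocks with sizes $d_i$ and weights $\lambda_i\in(0,\lambda]$. These symbols are local to this appendix. For a large universal $C_1\ge2$, set
$$\tau_i=b\max\{d_i^{-1/4},C_1\lambda d_i^{-1/2}\},\qquad A_0=r,\qquad A_i(x)=\frac{\tau_i}{\sqrt{d_i}}\sum_{j=1}^{d_i}\chi\Big(\frac{x_{ij}}{\tau_i}\Big),$$
$$\psi(t)=\int_0^tb\,\chi(s/b)\,ds,\qquad P(x)=\sum_{i=1}^n\lambda_i\psi\big(A_{i-1}(x)-A_i(x)\big).$$
With $\lambda_{n+1}=0$, the gradient on block $i$ satisfies
$$\|\nabla_iP\|_1\le\sqrt{d_i}\,\big(\lambda_i|\psi'(A_{i-1}-A_i)|+\lambda_{i+1}|\psi'(A_i-A_{i+1})|\big),\tag{8}$$
where $|\psi'(t)|\le\min\{|t|,2b\}$.

**The oracle $\mathcal G$.** It has parameters $\gamma>0$ and $p\in(0,1]$. Order the coordinates by block, and let $v=\nabla P(x)$. The *tail* is the longest terminal segment of coordinates on which $v$ has $\ell_1$ norm at most $\gamma$.

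- Outside the tail, $\mathcal G$ returns $v$ exactly.
- Independently of everything else, the query is *lucky* with probability $p$.
- A lucky query selects at most one tail coordinate, choosing $j$ with probability $|v_j|/\gamma$. It returns $(\gamma/p)\operatorname{sign}(v_j)$ there.
- All other tail entries are zero.

This oracle is unbiased for $\nabla P$, with variance at most $\gamma^2/p$. If $p=1$, its noise has norm at most $2\gamma$.

An $R$-round procedure querying $\mathcal G$ is *support-respecting* if each query is supported in the union of the supports of the answers visible to it. We say that *the blocks beyond $i_0$ are hidden* if every such procedure, with probability at least $3/4$, receives only answers that vanish on all blocks $i>i_0$.

**Lemma B.1 (Properties of the chain).** The function $P$ and its first three derivatives are bounded. Moreover, $-\frac12I\preceq\nabla^2P\preceq(4\lambda+\frac12)I$ and $\|\nabla^3P\|\le C\lambda/b$. Suppose also that
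$$\frac{3\sqrt\lambda\,r}{\lambda_i+3\sqrt\lambda}\le b\quad\text{for all }i,\qquad\sqrt\lambda\,r^2\le\frac23.\tag{9}$$
Then the minimizer $x^*$ of $\|x\|^2+P(x)$ has $\|x^*\|\le1$ and $x^*_{ij}=y_i/\sqrt{d_i}$, where
$$y_i\ge r\prod_{l\le i}\big(1+3\sqrt\lambda/\lambda_l\big)^{-1}.\tag{10}$$

**Lemma B.2 (Reduction from arbitrary algorithms).** There is a universal $C_2\ge1$ with the following property. Suppose (9) holds, $7\lambda\le\kappa$, $C_2\lambda/b\le q$, $\gamma^2/p\le T/4$, and the blocks beyond $i_0$ are hidden. Then every $R$-round algorithm has expected error at least $\frac1{16}\sum_{i>i_0}y_i^2$ on some instance satisfying Assumption 2. If $p=1$ and $\gamma=1/4$, the noise of that instance has norm at most $\sqrt T$ almost surely.

**Lemma B.3 (Growing blocks).** Let $\gamma=1/4$, and let $(p,N)$ be $(1/T,6\log M)$ or $(1,T)$. Suppose an integer $d$ and a weight $\lambda_{\rm w}\in(0,\lambda]$ satisfy
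$$d\ge\max\{2^{40},(C_1\lambda)^4,N,(320\lambda Nb)^8\},\qquad\lambda_{\rm w}b\sqrt d\le1/16.\tag{11}$$
Then, for some integer $1\le k\le C\log(2+\log M/\log d)$, there is a chain of $n=Rk+1$ blocks whose last block is hidden. Of its weights, $R+1$ equal $\lambda_{\rm w}$ and the rest equal $\lambda$.

The proofs are in Sections B.2–B.4.

*Proof of Theorem 3.3.* In (a) and (b) we use Lemma B.3 with either pair $(p,N)$. Both pairs satisfy $\gamma^2/p\le T/4$, and $N\ge6\log M$ by (1). Lemma B.2 then bounds the error below by $y_n^2/16$.

(a) Put $\bar q=\min\{q,1\}$, and choose
$$\lambda=1,\quad b=C_2/\bar q,\quad r=\tfrac12,\quad d=\lceil(CN/\bar q)^8\rceil,\quad\lambda_{\rm w}=\frac1{16b\sqrt d}.$$
Conditions (9) and (11) hold for large $C$. Both $k$ and $\log(1+3/\lambda_{\rm w})$ are at most $C\log(N/\bar q)$. So (10) gives $y_n^2/16\ge(\bar q/N)^{CR}$.

(b) Choose
$$\lambda=\lambda_{\rm w}=\kappa/7,\quad b=C_2\lambda/q,\quad r=1/q,\quad d=\lceil q\rceil.$$
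Here $\lambda Nb=C_2\lambda^2N/q$ and $\lambda b\sqrt d\le2C_2\lambda^2/\sqrt q$. Thus $q\ge C(\kappa^4+N^2)$ implies (9) and (11). It also implies $\ell\le2\log q$, so $k\le Ck_*$. Now (10) gives $y_n\ge q^{-1}\exp(-6Rk/\sqrt\lambda)$.

(c) Choose $d_i=1$, $\lambda_i=\lambda=\kappa/7$, and
$$r^2=\frac1{144\sqrt{\lambda M}},\quad b=\frac{3r}{\sqrt\lambda},\quad\gamma=2\lambda b,\quad p=\frac{4\gamma^2}T=\frac{\sqrt{\lambda/M}}T.$$
Then (9) holds, and $C_2\lambda/b=4C_2\lambda^{7/4}M^{1/4}\le q$.

If a query is supported on the first $j$ coordinates, then $|v_{j+1}|\le\gamma$ and all later entries of $v$ vanish. So the largest visible index can increase only on a lucky query, and only by one.

Let $Z_t$ be the largest number of lucky queries of any worker in round $t$, whose length is $K_t$. Jensen's inequality and the binomial moment generating function give
$$M^{\mathbb EZ_t/2}\le\mathbb EM^{Z_t/2}\le M\exp(K_tp\sqrt M).$$
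Hence $\sum_t\mathbb EZ_t\le2R+2\sqrt\lambda$. By Markov's inequality, the blocks beyond $i_0=\lfloor8R+8\sqrt\lambda\rfloor$ are hidden. With $n=i_0+\lceil\sqrt\lambda\rceil$, (10) gives
$$\sum_{i>i_0}y_i^2\ge\sqrt\lambda\,r^2e^{-6n/\sqrt\lambda}\ge cM^{-1/2}e^{-CR/\sqrt\kappa}.$$
Apply Lemma B.2. ∎

### B.2 Properties of the chain: Proof of Lemma B.1

Write $P=\Phi(A_1,\dots,A_n)$. The function $\Phi$ is convex, with
$$\|\nabla\Phi\|_\infty\le4\lambda b,\qquad\nabla^2\Phi\preceq4\lambda I,\qquad\|\nabla^3\Phi\|\le C\lambda/b.$$
The vector $A=(A_1,\dots,A_n)$ is bounded. We have $\tau_i\sqrt{d_i}\ge C_1\lambda b$ and $\tau_i^2\sqrt{d_i}\ge b^2$. So the derivatives of $A$ along any unit direction satisfy
$$\|A'\|_2\le1,\qquad\|A''\|_1\le\frac C{C_1\lambda b},\qquad\|A'''\|_1\le\frac C{b^2}.$$
The chain rule gives
$$P''=\nabla^2\Phi[A',A']+\langle\nabla\Phi,A''\rangle,$$
$$P'''=\nabla^3\Phi[A',A',A']+3\nabla^2\Phi[A',A'']+\langle\nabla\Phi,A'''\rangle.$$
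For large $C_1$, we have $|\langle\nabla\Phi,A''\rangle|\le1/2$ and $|P'''|\le C\lambda/b$. Polarization gives the bound on $\|\nabla^3P\|$.

To find the minimizer, define
$$m_n=2,\quad m_i=2+\frac{\lambda_{i+1}m_{i+1}}{\lambda_{i+1}+m_{i+1}},\qquad y_0=r,\quad y_i=\frac{\lambda_i\,y_{i-1}}{\lambda_i+m_i}.$$
Backward induction gives $m_i\le3\sqrt\lambda$, because $2+3\lambda/(\sqrt\lambda+3)\le3\sqrt\lambda$ for $\lambda\ge1$. This proves (10). The definitions also give
$$\lambda_i(y_{i-1}-y_i)=m_iy_i=2y_i+\lambda_{i+1}(y_i-y_{i+1}).\tag{12}$$

By (9), $0\le y_{i-1}-y_i\le b$ and $y_i\le r\le2\lambda b\le\tau_i\sqrt{d_i}$. So at $x^*_{ij}=y_i/\sqrt{d_i}$, every $\chi$ is evaluated in its linear range. Then (12) says that $2x^*+\nabla P(x^*)=0$.

Summing (12) gives $2\sum_iy_i=m_1y_1\le3\sqrt\lambda\,r$. Hence $\|x^*\|^2\le r\sum_iy_i\le1$. ∎

### B.3 Random rotation: Proof of Lemma B.2

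**The objective.** Let $\bar d=\sum_id_i$. Draw $U\in\mathbb R^{D\times\bar d}$ uniformly among matrices with orthonormal columns $u_j$. Let $\omega(w)=\omega_0(\|w\|^2/\rho^2)$, where $\omega_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
$$F(w)=\|w\|^2+\omega(w)P(U^\top w).$$
The first three derivatives of $\omega$ are $O(1/\rho)$, uniformly in $D$. By Lemma B.1, for large $\rho\ge2$ we have $I\preceq\nabla^2F\preceq(4\lambda+3)I\preceq\kappa I$ and $\|\nabla^3F\|\le C_2\lambda/b$. The minimizer is $Ux^*$, whose norm is at most $1\le D_0$.

**The oracle.** Let $\mathcal T$ set to zero all coordinates of magnitude at most $\delta$. Put
$$g_0(w)=2w+\omega(w)\,U\,\mathcal G(\mathcal TU^\top w),\qquad e(w)=\nabla F(w)-\mathbb Eg_0(w).$$
Then $\sup_w\|e(w)\|\le5\lambda\delta\sqrt{\bar d}+O(1/\rho)$, uniformly in $D$.

Let $\eta=1/(8MT)$. The oracle returns $g_0(w)$ and, independently with probability $\eta$, adds the correction $e(w)/\eta$. It is unbiased. Choose $\rho$ large and $\delta$ small enough that $\sup_w\|e(w)\|/\eta\le\sqrt T/2$ and $\delta\le\frac12\min_{ij}x^*_{ij}$.

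The centered correction then has norm at most $\sqrt T/2$. So the variance is at most $T$. If $p=1$ and $\gamma=1/4$, the noise has norm at most $\sqrt T$.

**An ideal execution.** Treat the output as one more query. For a query $w$, let $S$ be the union of the supports of the $\mathcal G$-answers visible to it. In the ideal execution, we omit the correction, and we set the coordinates of $\mathcal TU^\top w$ outside $S$ to zero before calling $\mathcal G$. For each fixed $U$, this is a support-respecting procedure.

Fix all randomness other than $U$. Visibility is transitive, so computing $w$ and $S$ in the ideal execution reads, adaptively, only the columns of $U$ indexed by $S$. Given those columns, each other column is uniform on the unit sphere of their orthogonal complement. Therefore
$$\mathbb P\big(\|w\|\le2\rho,\ \exists j\notin S:|\langle u_j,w\rangle|>\delta\big)\le\frac{4\rho^2\bar d}{\delta^2(D-\bar d)}.$$
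For large $D$, the union of these events over all $MT+1$ queries has probability at most $1/8$. The probability that some correction is added is also at most $1/8$. Outside these events, induction over the queries shows that the real and ideal executions coincide. Here we use that $\omega(w)=0$ when $\|w\|>2\rho$.

**The error.** With probability at least $1/2$, the executions coincide and no answer touches a block beyond $i_0$. In that case, either $\|\hat w\|>2\rho$, or $|\langle u_j,\hat w\rangle|\le\delta$ on all those blocks. Either way,
$$\Delta(\hat w)\ge\tfrac12\|\hat w-Ux^*\|^2\ge\tfrac18\sum_{i>i_0}y_i^2.$$
Averaging over $U$ shows that some fixed $U$ gives the claimed expected error. ∎

### B.4 One period per round: Proof of Lemma B.3

Let $D_1=d$ and $D_{s+1}=\lfloor D_s^{5/4}\rfloor$. Since $d\ge2^{40}$, we have $D_{s+1}\ge D_s^{6/5}\ge2^8D_s$. Let $k$ be the first index with $D_k^{3/4}\ge4MN^2$. Since $d\ge N$, it satisfies the stated bound.

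A *period* consists of $k$ blocks of sizes $D_1,\dots,D_k$. Its first block has weight $\lambda_{\rm w}$, and the others have weight $\lambda$. The chain consists of $R$ periods and the first block of period $R+1$. By (11), $\tau_i=bd_i^{-1/4}$ for all $i$.

Call a query in round $t$ *sparse* if it vanishes beyond period $t$ and has at most $N$ nonzero coordinates in period $t$. At such a query, the value $A_i$ on the $s$th block of period $t$ has magnitude at most $\alpha_s:=2NbD_s^{-3/4}$. By (8) and (11), the $\ell_1$ norms of the gradient blocks obey the following bounds.

- On the first block of period $t$, the norm is at most
$$\sqrt d\,(2\lambda_{\rm w}b+2\lambda\alpha_1)\le\tfrac18+4\lambda Nb\,d^{-1/4}.$$
- On block $s$ of period $t$, for $2\le s\le k$, it is at most
$$4\lambda\alpha_{s-1}\sqrt{D_s}\le8\lambda Nb\,D_{s-1}^{-1/8}.$$
- On the first block of period $t+1$, it is at most
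$$\sqrt d\,\lambda_{\rm w}\alpha_k\le\frac1{32MN}.$$
- On all later blocks, it is zero.

Since $\sum_sD_s^{-1/8}\le2d^{-1/8}$, these bounds sum to at most
$$\frac18+20\lambda Nb\,d^{-1/8}+\frac1{32MN}\le\frac14=\gamma.$$
So the tail contains all periods from $t$ onward. The answer has at most one nonzero coordinate there, and none unless the query is lucky.

Call it a *leak* if a sparse query in round $t$ receives a nonzero coordinate in period $t+1$. Given the past, a query leaks with probability at most $p/(8MN)$. There are at most $MT$ queries and $pT\le N$, so the probability of any leak is at most $1/8$.

If $p=1$, no worker has more than $N=T$ lucky queries. If $p=1/T$, a Chernoff bound shows that some worker has more than $N$ with probability at most $M\exp(e-1-N)\le1/8$.

Suppose there is no leak and no worker has more than $N$ lucky queries. This has probability at least $3/4$. We argue by induction over rounds, and within a round over each worker's queries. Answers from rounds before $t$ vanish from period $t$ onward. A worker's own earlier answers in round $t$ contain at most $N$ coordinates of period $t$ and none beyond it. Hence its next query is sparse, and the answer again vanishes beyond period $t$.

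After $R$ rounds, no answer has touched the last block. ∎
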